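\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{{}^{\mathrm c}\!D}

\title{A Short Proof of the Pontryagin Maximum Principle\\
for Incommensurate Caputo Systems with Free Endpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the maximum principle of
Nda\"{\i}rou and Torres for free-endpoint Bolza problems governed by Caputo
systems of orders $\alpha_1,\dots,\alpha_n\in(0,1)$, with solutions understood
in the usual integral sense. The dynamics and the running cost are continuous,
and of class $C^1$ in the state with bounded derivatives. The terminal cost is
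of class $C^1$. An averaged adjoint gives the increment of the cost exactly,
and one contraction lemma, applied to the state and to the adjoint, justifies
the passage to the limit. No variational equation, Gronwall inequality or rate
of convergence is needed. The printed statement requires two corrections, which
we show to be necessary: the pointwise conditions hold almost everywhere, and
the space of adjoints has to be changed when an order is at most $1/2$.
We close by solving the example of Nda\"{\i}rou and Torres.
\end{abstract}

\section{Introduction}

The maximum principle of Pontryagin and his collaborators \cite{PBGM} asserts
that an optimal control maximizes a Hamiltonian at almost every instant. Its
usual proof replaces the control by a constant on a short interval, called a
needle, and follows the first-order effect of this change on the state.

For fractional dynamics, early necessary conditions were obtained by
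variational methods \cite{Agrawal}, and Kamocki \cite{Kamocki} proved a version
with a maximality condition. Bergounioux and Bourdin \cite{BB} treated Caputo
systems of a single order with terminal constraints. Lin and Yong \cite{LY}
treated singular Volterra equations, combining spike variations with a theorem
of Lyapunov type. Nda\"{\i}rou and Torres \cite[Theorem~1]{NT} formulated the
principle for incommensurate systems, in which each component of the state has
its own order. They differentiate the state with respect to the width $\theta$
of the needle and refer to \cite{BB} for the estimates. This is the hard step.
Already for $\cD^{\alpha}_{a^+}x=u$, the needle moves the state by an amount of
order $\theta^{\alpha}$, so the difference quotients are unbounded.

Another route is the increment method, which goes back to Rozonoer
\cite{Rozonoer}. It expands the cost with the help of the adjoint of the
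optimal pair, without differentiating the state. Its versions for Caputo
systems of a single order \cite{YM,GM} are the closest fractional work that we
know. The expansion leaves Taylor remainders, and one still needs quantitative
bounds on the perturbed state to show that they are $o(\theta)$. In \cite{GM}
the remainders are written with second derivatives and are controlled by two
singular Gronwall estimates, one on the needle and one after it.

The purpose of this paper is to remove these estimates as well. We average the
coefficients of the adjoint equation along the segment that joins the optimal
state to the perturbed one. The increment formula then has no remainder, and it
is enough to know that the averaged adjoint converges, at whatever speed. After
time reversal, the adjoint equation has the same form as the state equation.
A single lemma, resting on one use of H\"older's inequality, therefore gives
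existence and convergence for both. We keep the hypotheses of \cite{NT} on the
data (continuity, and $C^1$ dependence on the state with bounded derivatives of
the dynamics and running cost), except that the dynamics and running cost
themselves need not be bounded. The statement in \cite{NT} cannot be taken
literally in every detail. Remarks~\ref{rem:states}--\ref{rem:space} explain
how we read its class of states and why two corrections are unavoidable.

The tools are not new. An intermediate adjoint that makes the increment exact
was used by Bonnans and Casas \cite{BC} to prove Pontryagin's principle for
elliptic equations, and the device is known in shape optimization as the
averaged adjoint \cite{Sturm,DS}. Weighted spaces of continuous functions are
standard for fractional equations \cite{KST}. Exponentially weighted norms are
due to Bielecki \cite{Bielecki}, and Bourdin \cite{Bourdin} applied them to
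multi-order systems. Our contribution is to combine these tools so that the
sensitivity analysis of the state reduces to continuity.

Section~\ref{sec:pre} contains the definitions and the contraction lemma
(Lemma~\ref{lem:wp}). In Section~\ref{sec:main} we state the control problem
and prove the increment formula (Lemma~\ref{lem:inc}), the convergence of the
averaged adjoint (Lemma~\ref{lem:cont}) and the maximum principle
(Theorem~\ref{thm}). Section~\ref{sec:ex} treats an example, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:pre}

Fix $a<b$ and $\alpha_1,\dots,\alpha_n\in(0,1)$, and put $\beta=\min_i\alpha_i$.
We write $|\cdot|$ for the Euclidean norm and for the associated operator norm.
For $\nu,r>0$ let
\[
k_\nu(r)=\frac{r^{\nu-1}}{\Gamma(\nu)},\qquad
K(r)=\operatorname{diag}\bigl(k_{\alpha_1}(r),\dots,k_{\alpha_n}(r)\bigr).
\]
There is a constant $c$ such that $|K(r)|\le c\,r^{\beta-1}$ for $0<r\le b-a$.
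Euler's beta integral reads
\begin{equation}\label{eq:beta}
\int_0^r k_\nu(r-s)\,k_{\nu'}(s)\,ds=k_{\nu+\nu'}(r).
\end{equation}
The left and right Riemann--Liouville integrals are
\[
I^{\nu}_{a^+}w(t)=\int_a^t k_\nu(t-s)w(s)\,ds,\qquad
I^{\nu}_{b^-}w(t)=\int_t^b k_\nu(s-t)w(s)\,ds.
\]
For vector functions, the superscript $(\alpha)$ or $1-(\alpha)$ means that the
order $\alpha_i$ or $1-\alpha_i$ is used in the $i$th component.

\begin{definition}\label{def:RL}
The space $L^{(\alpha)}_{b^-}$ consists of the functions
$\lambda\in L^1([a,b],\R^n)$ for which $I^{1-(\alpha)}_{b^-}\lambda$ agrees
almost everywhere with an absolutely continuous function on $[a,b]$. We
identify it with that function. The right Riemann--Liouville derivative is
$D^{(\alpha)}_{b^-}\lambda=-\frac{d}{dt}I^{1-(\alpha)}_{b^-}\lambda$.
\end{definition}

\begin{definition}\label{def:C}
The space $AC^{(\alpha)}$ consists of the continuous functions
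$x:[a,b]\to\R^n$ of the form $x=x(a)+I^{(\alpha)}_{a^+}w$ with $w\in L^1$. The
left Caputo derivative is
$\cD^{(\alpha)}_{a^+}x=\frac{d}{dt}I^{1-(\alpha)}_{a^+}(x-x(a))=w$.
\end{definition}

For absolutely continuous $x$, the latter derivative equals
$I^{1-(\alpha)}_{a^+}\dot x$, by \eqref{eq:beta}.

For $\gamma\in[\beta,1]$, let $X_\gamma$ be the Banach space of continuous
functions $z:(a,b]\to\R^n$ with
\[
\|z\|=\sup_{a<t\le b}\,(t-a)^{1-\gamma}|z(t)|<\infty .
\]
We shall take $\gamma=1$ for states and $\gamma=\beta$ for adjoints.

\begin{lemma}[Well-posedness]\label{lem:wp}
Let $\gamma\in[\beta,1]$ and $R>0$. For each small $\theta\ge0$, let
$g_\theta\in X_\gamma$, and let $F_\theta:[a,b]\times\R^n\to\R^n$ be measurable
in its first argument, with
\[
|F_\theta(t,0)|\le R,\qquad |F_\theta(t,z)-F_\theta(t,z')|\le R\,|z-z'|.
\]
Then the equation $z=g_\theta+I^{(\alpha)}_{a^+}F_\theta(\cdot,z(\cdot))$ has
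exactly one solution $z_\theta\in X_\gamma$. If, as $\theta\to0$, we have
$g_\theta\to g_0$ in $X_\gamma$ and $F_\theta(t,\cdot)\to F_0(t,\cdot)$
pointwise for almost every $t$, then $z_\theta\to z_0$ in $X_\gamma$.
\end{lemma}

\begin{proof}
We may take $a=0$. Let $p=2/\beta$ and let $p'$ be its conjugate exponent, so
that $(1-\gamma)p'\le(1-\beta)p'<1$. The substitution $s=t\sigma$ shows that
the $L^{p'}(0,t)$ norm of $s\mapsto(t-s)^{\beta-1}s^{\gamma-1}$ is a finite
constant times $t^{\gamma-1+\beta/2}$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
t^{1-\gamma}\bigl|I^{(\alpha)}_{0^+}w(t)\bigr|
\le C\Bigl(\int_0^t\bigl|s^{1-\gamma}w(s)\bigr|^p\,ds\Bigr)^{1/p},
\qquad 0<t\le b,
\end{equation}
with $C$ independent of $t$ and $w$.

If $s^{1-\gamma}w(s)$ is measurable and bounded, then
$I^{(\alpha)}_{0^+}w\in X_\gamma$. Indeed, by \eqref{eq:holder} it is the limit
in norm, as $\varepsilon\to0$, of the functions
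$I^{(\alpha)}_{0^+}(w\mathbf 1_{[\varepsilon,b]})$, and these are continuous,
being convolutions of an integrable function with a bounded one. Hence
$\Phi_\theta z=g_\theta+I^{(\alpha)}_{0^+}F_\theta(\cdot,z(\cdot))$ maps
$X_\gamma$ into itself. In the equivalent norm
$\|z\|_\mu=\sup_t e^{-\mu t}t^{1-\gamma}|z(t)|$, where $\mu>0$, inequality
\eqref{eq:holder} gives
\[
\|\Phi_\theta z-\Phi_\theta z'\|_\mu\le CR\,(p\mu)^{-1/p}\,\|z-z'\|_\mu .
\]
Choose $\mu$ so that this factor is at most $1/2$. Then $\Phi_\theta$ has a
unique fixed point $z_\theta$, and
\begin{align*}
\|z_\theta-z_0\|_\mu&\le2\,\|\Phi_\theta z_0-\Phi_0z_0\|_\mu\\
&\le2\,\|g_\theta-g_0\|
+2C\Bigl(\int_0^b\bigl|s^{1-\gamma}(F_\theta-F_0)(s,z_0(s))\bigr|^p\,ds\Bigr)^{1/p}.
\end{align*}
The last integrand is bounded uniformly in $s$ and $\theta$. Under the
convergence hypotheses it tends to zero almost everywhere, so dominated
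convergence completes the proof.
\end{proof}

\section{Main Results}
\label{sec:main}

Given $x_a\in\R^n$ and a nonempty closed set $\Omega\subset\R^m$, consider the
problem
\begin{equation}\label{P}
\begin{gathered}
J[x,u]=\varphi(b,x(b))+\int_a^bL(t,x(t),u(t))\,dt\longrightarrow\max,\\
\cD^{(\alpha)}_{a^+}x(t)=f(t,x(t),u(t))\quad\text{for a.e. }t\in[a,b],\\
x\in AC^{(\alpha)},\quad u\in L^\infty,\quad x(a)=x_a,\quad u(t)\in\Omega .
\end{gathered}
\end{equation}
The subscript $x$ denotes differentiation with respect to the state.
Throughout, we assume:
\begin{itemize}
\item[(H1)] $\varphi(b,\cdot)$ is of class $C^1$ on $\R^n$;
\item[(H2)] $f$ and $L$ are continuous on $[a,b]\times\R^n\times\Omega$, and of
class $C^1$ in $x$ for each fixed $(t,u)$;
\item[(H3)] $|f_x|\le N$ and $|L_x|\le N$ on this set, for some constant $N$.
\end{itemize}
The derivatives $f_x$ and $L_x$ need not be continuous in $(t,u)$. They are
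Borel functions, as limits of continuous difference quotients. The Hamiltonian
is
\[
H(t,x,u,\lambda)=L(t,x,u)+\lambda\cdot f(t,x,u).
\]

We represent each control by a bounded measurable function with all its values
in $\Omega$. By Definition~\ref{def:C}, a pair $(x,u)$ is admissible exactly
when $x$ is continuous and
\begin{equation}\label{eq:state}
x(t)=x_a+\int_a^tK(t-s)f(s,x(s),u(s))\,ds,\qquad a\le t\le b .
\end{equation}
Lemma~\ref{lem:wp} gives a unique solution in $X_1$. It tends to $x_a$ as
$t\to a$, because $f(\cdot,x,u)$ is bounded. Thus every control has exactly one
trajectory.

\subsection{The Averaged Adjoint and Needle-like Perturbations}

Fix an admissible pair $(x^*,u^*)$. For any admissible pair $(x,u)$, put
$y=x-x^*$ and
\begin{gather*}
A_u(t)=\int_0^1f_x\bigl(t,x^*(t)+\sigma y(t),u(t)\bigr)\,d\sigma,\qquad
\ell_u(t)=\int_0^1L_x\bigl(t,x^*(t)+\sigma y(t),u(t)\bigr)\,d\sigma,\\
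q_u=\int_0^1\varphi_x\bigl(b,x^*(b)+\sigma y(b)\bigr)\,d\sigma .
\end{gather*}
The functions $A_u$ and $\ell_u$ are measurable and bounded by $N$. The
\emph{averaged adjoint} $\lambda_u$ is defined by
\begin{equation}\label{eq:avadj}
\lambda_u(t)=K(b-t)\,q_u
+\int_t^bK(s-t)\bigl(\ell_u(s)+A_u(s)^{\top}\lambda_u(s)\bigr)\,ds,
\qquad a\le t<b .
\end{equation}
The reflection $t\mapsto a+b-t$ turns this into the equation of
Lemma~\ref{lem:wp} with $\gamma=\beta$ and free term $K(t-a)q_u$, whose norm in
$X_\beta$ is at most $c|q_u|$. So \eqref{eq:avadj} has a unique solution that
is continuous on $[a,b)$ and $O((b-t)^{\beta-1})$. In particular, $\lambda_u$
is integrable.

\begin{lemma}[Exact increment of the cost]\label{lem:inc}
For every admissible pair $(x,u)$,
\[
J[x,u]-J[x^*,u^*]=\int_a^b\bigl[H(t,x^*(t),u(t),\lambda_u(t))
-H(t,x^*(t),u^*(t),\lambda_u(t))\bigr]\,dt .
\]
\end{lemma}

\begin{proof}
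Put $\Delta f=f(\cdot,x^*,u)-f(\cdot,x^*,u^*)$, and define $\Delta L$ in the
same way. By the fundamental theorem of calculus in $\sigma$, the bounded
function $w=f(\cdot,x,u)-f(\cdot,x^*,u^*)$ equals $A_uy+\Delta f$, and
\begin{equation}\label{eq:dJ}
J[x,u]-J[x^*,u^*]=q_u\cdot y(b)+\int_a^b\ell_u\cdot y\,dt+\int_a^b\Delta L\,dt .
\end{equation}
Take the scalar product of \eqref{eq:avadj} with $w(t)$ and integrate over
$[a,b]$. Fubini's theorem applies because $K$ and $\lambda_u$ are integrable.
Since $K$ is symmetric and $y=I^{(\alpha)}_{a^+}w$ by \eqref{eq:state}, we get
\[
\int_a^b\lambda_u\cdot(A_uy+\Delta f)\,dt
=q_u\cdot y(b)+\int_a^b\bigl(\ell_u+A_u^{\top}\lambda_u\bigr)\cdot y\,dt .
\]
The terms containing $A_u$ cancel. Hence the first two terms on the right of
\eqref{eq:dJ} add up to $\int_a^b\lambda_u\cdot\Delta f\,dt$, as required.
\end{proof}

Now fix $\tau\in[a,b)$ and $v\in\Omega$. For $0\le\theta<b-\tau$, the needle
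variation of $u^*$ is
\begin{equation}\label{eq:needle}
u^\theta(t)=
\begin{cases}
v,& t\in[\tau,\tau+\theta),\\
u^*(t),&\text{otherwise}.
\end{cases}
\end{equation}
Let $x^\theta$ be its trajectory, and write $\lambda^\theta=\lambda_{u^\theta}$
and $\lambda=\lambda_{u^*}$. Note that $\lambda$ does not depend on $(\tau,v)$.

\begin{lemma}[Continuity of the state and of the adjoint]\label{lem:cont}
As $\theta\to0$, we have $x^\theta\to x^*$ uniformly on $[a,b]$ and
$\lambda^\theta\to\lambda$ uniformly on compact subsets of $[a,b)$.
\end{lemma}

\begin{proof}
The controls $u^\theta$ take their values in one compact subset of $\Omega$,
and for each $t\ne\tau$ we have $u^\theta(t)=u^*(t)$ once $\theta$ is small.
Lemma~\ref{lem:wp}, with $\gamma=1$, $g_\theta=x_a$ and
$F_\theta(t,z)=f(t,z,u^\theta(t))$, gives the first claim. As $\varphi_x$,
$f_x$ and $L_x$ are continuous in $x$, it follows that
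\[
q_{u^\theta}\to q_{u^*},\qquad A_{u^\theta}(t)\to A_{u^*}(t),\qquad
\ell_{u^\theta}(t)\to\ell_{u^*}(t)\qquad(t\ne\tau).
\]
Lemma~\ref{lem:wp}, applied with $\gamma=\beta$ to the reflection of
\eqref{eq:avadj}, now gives
$\sup_t\,(b-t)^{1-\beta}|\lambda^\theta(t)-\lambda(t)|\to0$.
\end{proof}

\subsection{The Maximum Principle for Problem \eqref{P}}

Let $\mathcal L$ be the set of points of $[a,b)$ that are Lebesgue points of
both $f(\cdot,x^*,u^*)$ and $L(\cdot,x^*,u^*)$. It has full measure in $[a,b]$.

\begin{theorem}[Pontryagin maximum principle]\label{thm}
Assume \textup{(H1)--(H3)}, and let $(x^*,u^*)$ be optimal for \eqref{P}. Then
there is a function $\lambda\in L^{(\alpha)}_{b^-}$, continuous on $[a,b)$,
that satisfies:
\begin{itemize}
\item the maximality condition, for every $t\in\mathcal L$,
\begin{equation}\label{eq:max}
H(t,x^*(t),u^*(t),\lambda(t))=\max_{v\in\Omega}H(t,x^*(t),v,\lambda(t));
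\end{equation}
\item the adjoint system, for almost every $t\in[a,b]$,
\begin{equation}\label{eq:adj}
D^{(\alpha)}_{b^-}\lambda(t)=H_x(t,x^*(t),u^*(t),\lambda(t));
\end{equation}
\item the transversality condition
\begin{equation}\label{eq:trans}
I^{1-(\alpha)}_{b^-}\lambda(b)=\varphi_x(b,x^*(b)).
\end{equation}
\end{itemize}
After a change of $u^*$ on a null set, \eqref{eq:max} holds for every
$t\in[a,b)$.
\end{theorem}

\begin{proof}
Take $\lambda=\lambda_{u^*}$. For $u=u^*$ we have $y=0$, so \eqref{eq:avadj}
reads
\begin{equation}\label{eq:lam}
\lambda=K(b-\cdot)\,q+I^{(\alpha)}_{b^-}h,\qquad
q=\varphi_x(b,x^*(b)),\quad h=H_x(\cdot,x^*,u^*,\lambda)\in L^1 .
\end{equation}
Apply $I^{1-(\alpha)}_{b^-}$. By Fubini's theorem, \eqref{eq:beta} and $k_1=1$,
\begin{equation}\label{eq:int}
I^{1-(\alpha)}_{b^-}\lambda(t)=q+\int_t^bh(s)\,ds .
\end{equation}
This proves that $\lambda\in L^{(\alpha)}_{b^-}$, and gives \eqref{eq:adj} and
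\eqref{eq:trans}.

Let $\tau\in\mathcal L$ and $v\in\Omega$. By optimality and
Lemma~\ref{lem:inc}, for $0<\theta<b-\tau$,
\[
\frac1\theta\int_\tau^{\tau+\theta}\bigl[H(t,x^*(t),v,\lambda^\theta(t))
-H(t,x^*(t),u^*(t),\lambda^\theta(t))\bigr]\,dt\le0 .
\]
Lemma~\ref{lem:cont} and the continuity of $\lambda$ give
$\sup_{\tau\le t\le\tau+\theta}|\lambda^\theta(t)-\lambda(\tau)|\to0$. Since
$f(\cdot,x^*,v)$ and $f(\cdot,x^*,u^*)$ are bounded, replacing
$\lambda^\theta(t)$ by $\lambda(\tau)$ changes the left side by $o(1)$. As
$\tau\in\mathcal L$, letting $\theta\to0$ yields
\[
H(\tau,x^*(\tau),v,\lambda(\tau))\le H(\tau,x^*(\tau),u^*(\tau),\lambda(\tau)),
\]
which is \eqref{eq:max}.

Finally, let $t\in[a,b)\setminus\mathcal L$. Since $u^*$ is bounded and
$\Omega$ is closed, there are points $t_j\in\mathcal L$ such that $t_j\to t$
and $u^*(t_j)$ converges in $\Omega$. Redefine $u^*(t)$ as this limit. By the
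continuity of $H$, $x^*$ and $\lambda$, condition \eqref{eq:max} passes from
the points $t_j$ to $t$.
\end{proof}

The proof is complete. The following remarks only compare Theorem~\ref{thm}
with the wording of \cite[Theorem~1]{NT}.

\begin{remark}[The class of states]\label{rem:states}
Definition~\ref{def:C} gives the usual class of Caputo trajectories
\cite{Bourdin}. The description of $AC^{(\alpha)}$ in \cite{NT} mentions
further regularity, but the proof there treats every needle-perturbed pair as
admissible. We have used optimality only against these same pairs
\eqref{eq:needle}. Theorem~\ref{thm} therefore also holds for any smaller class
of admissible pairs that contains them.
\end{remark}

\begin{remark}[Exceptional times]\label{rem:times}
In \cite{NT} the conditions are stated for all $t\in[a,b]$, while the argument
given there concludes at Lebesgue points. Exceptional times cannot be excluded.
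Take
\begin{equation}\label{eq:test}
n=m=1,\qquad f=0,\qquad L=\sin u,\qquad\varphi(b,x)=x,\qquad\Omega=[0,1].
\end{equation}
The control that vanishes at one point and equals $1$ elsewhere is optimal, and
it violates \eqref{eq:max} at that point. What holds at every $t\in[a,b)$ is
the integrated adjoint system \eqref{eq:int}, together with \eqref{eq:max} for
a suitable representative of $u^*$.
\end{remark}

\begin{remark}[The space of adjoints]\label{rem:space}
The space $L^{(\alpha)}$ printed in \cite{NT} asks that
$I^{\alpha_i}_{a^+}\lambda_i$ and $I^{\alpha_i}_{b^-}\lambda_i$ be absolutely
continuous on $[a,b]$, whereas \eqref{eq:adj} and \eqref{eq:trans} involve
$I^{1-\alpha_i}_{b^-}\lambda_i$. Write $\nu=\alpha_i$. The printed requirement
can fail for every $\nu\le1/2$, and our adjoint satisfies it whenever
$\nu>1/2$.

For the first claim, consider \eqref{eq:test}. Conditions \eqref{eq:adj} and
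\eqref{eq:trans} force $I^{1-\nu}_{b^-}\lambda=1$. Applying $I^\nu_{b^-}$ and
differentiating gives $\lambda=k_\nu(b-\cdot)$. Since $k_\nu$ is decreasing,
for $\nu\le1/2$ we have
\[
I^\nu_{a^+}\lambda(t)\ge\int_a^tk_\nu(b-s)^2\,ds\longrightarrow\infty
\qquad(t\to b).
\]
For the second, let $\nu>1/2$ and let $\kappa$ be the finite signed measure
$q_i\delta_b+h_i(s)\,ds$ on $[a,b]$. By \eqref{eq:lam} and Fubini's theorem,
$I^\nu_{a^+}\lambda_i(t)=\int G_+(t,s)\,d\kappa(s)$ and
$I^\nu_{b^-}\lambda_i(t)=\int G_-(t,s)\,d\kappa(s)$, where
\[
G_+(t,s)=\int_0^{\min(t,s)-a}k_\nu(r)\,k_\nu(r+|t-s|)\,dr,\qquad
G_-(t,s)=\frac{\max(s-t,0)^{2\nu-1}}{\Gamma(2\nu)} .
\]
As $2\nu>1$, the function $k_\nu^2$ is integrable on $(0,b-a)$, and both
kernels are bounded and continuous. In the variable $t$, they are monotone and
of class $C^1$ on each of $(a,s)$ and $(s,b)$. Hence they are absolutely
continuous in $t$, and $\int_a^b|\partial_tG_\pm(t,s)|\,dt$ is bounded
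uniformly in $s$. By Fubini's theorem, their integrals against $\kappa$ are
absolutely continuous too.
\end{remark}

\section{An Illustrative Example}
\label{sec:ex}

Consider the problem of \cite[Section~4]{NT}:
\begin{gather*}
x_2(5)+\int_1^5\bigl(1+e^{2u(t)}\bigr)\,dt\longrightarrow\max,\\
\cD^{1/3}_{1^+}x_1=1-e^{2u},\qquad\cD^{1/2}_{1^+}x_2=x_1,\qquad
x(1)=(1,1),\qquad u(t)\in[-2,7].
\end{gather*}
The dynamics are unbounded in $x$, but (H1)--(H3) hold. The derivatives $f_x$,
$L_x$ and $\varphi_x$ are constant, so the averaged adjoint is the same for all
pairs. Equations \eqref{eq:avadj} and \eqref{eq:beta} give
\[
\lambda_2(t)=\frac{(5-t)^{-1/2}}{\Gamma(1/2)},\qquad
\lambda_1(t)=I^{1/3}_{5^-}\lambda_2(t)=\frac{(5-t)^{-1/6}}{\Gamma(5/6)} .
\]
The Hamiltonian is $H=(1-\lambda_1)e^{2u}+1+\lambda_1+\lambda_2x_1$. The factor
$1-\lambda_1(t)$ is positive before $t_0=5-\Gamma(5/6)^{-6}\approx4.52$ and
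negative after it. Condition \eqref{eq:max} thus leaves, up to a null set, the
single candidate
\[
u^*(t)=
\begin{cases}
7,&1\le t<t_0,\\
-2,&t_0\le t\le5 .
\end{cases}
\]
Lemma~\ref{lem:inc} does not assume optimality. Applied to this candidate, it
gives
\[
J[x,u]-J[x^*,u^*]
=\int_1^5\bigl(1-\lambda_1(t)\bigr)\bigl(e^{2u(t)}-e^{2u^*(t)}\bigr)\,dt\le0
\]
for every admissible pair, with equality only if $u=u^*$ almost everywhere.
So $u^*$ is the unique optimal control. This corrects the candidate reported
in \cite{NT}.

\section{Conclusions}
\label{sec:concl}

Under (H1)--(H3), the maximum principle for problem \eqref{P} follows from an
exact increment formula and the continuous dependence of a fixed point on its
data. Unequal orders cause no extra work, since the only estimate of the kernel
that the proof uses is $|K(r)|\le c\,r^{\beta-1}$. The argument does rely on
the free endpoint, which makes every needle variation admissible. Terminal
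constraints, treated for a single order in \cite{BB}, are not covered here.

\end{document}
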